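# The Joint Law of All Periodogram Ordinates of a Finitely Dependent Random Field in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint distribution of all periodogram ordinates of a stationary random field on a rectangle $T\subset\mathbb Z^D$ with shortest side $d$. The field is a bounded function of finitely many i.i.d. innovations, possibly plus a finite Gaussian moving average. It is observed in Gaussian white noise whose variance exceeds a constant that does not depend on $T$. No linearity, symmetry or Cramér condition is assumed. If $|T|/d^3$ stays bounded, the periodogram is mutually contiguous with independent exponential variables having the same means. The limiting likelihood ratio is explicit, and is determined by the bispectrum, a slice of the trispectrum and an edge term. If the field is correlated in every direction and $|T|/d^3\to\infty$, the two laws are asymptotically singular. For such fields the threshold in the plane is $d\asymp|T|^{1/3}$, and dimension three is critical.

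## 1 Introduction

Frequency domain methods for gridded data often treat the periodogram ordinates as independent exponential variables. This working model underlies the Whittle likelihood [24], its debiased spatial version [10], Bayesian spectral estimation and the frequency domain bootstrap [4]. Two features of spatial data cast doubt on it. A nonlinear field has higher order spectra, which link different frequencies. A lattice in two or more dimensions also has a large boundary, whose effect on the mean of the periodogram is well known [5, 11].

Most justifications concern a fixed number of frequencies, or averages over frequencies. For time series, see [7, 14, 21]. Peligrad and Zhang [20] treat random fields at almost every frequency. Ng and Yau [18], whose work is our starting point, prove uniform asymptotic normality of any fixed number of Fourier coefficients of a nonlinear planar field. They require the sides of the lattice to exceed a multiple of $|T|^\xi$ for some $\xi>0$.

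The published results known to us on all frequencies at once concern Gaussian time series. Choudhuri, Ghosal and Roy [3] proved contiguity of the Whittle measure; see [17] for the multivariate case and [9] for asymptotic equivalence. Contiguity of the data with a Gaussian model is not available for general non-Gaussian series, as discussed in [22]. This obstacle involves the phases of the Fourier coefficients, which the periodogram discards.

We determine the asymptotic joint law of the whole periodogram for bounded, finitely dependent functions of i.i.d. innovations, observed in sufficiently strong Gaussian white noise. The noise level is fixed as the lattice grows, so the field does not approach a Gaussian one. For these fields, when they are correlated in every direction, the working model is contiguous to the true law exactly when $|T|/d^3$ is bounded. In the notation of [18], the critical exponent is $\xi=1/3$. In the contiguous regime, the limiting likelihood ratio has only three sources:

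* pairs of ordinates coupled by the trispectrum;
* triples whose frequencies add up to zero, coupled by the bispectrum;
* pairs on a line parallel to a coordinate axis, coupled by the boundary.

Our class of fields is narrower than that of [18]. Some lower bound on the noise is necessary (Remark 3.1), but we do not find the best one, and we do not treat infinite range dependence.

The proof bounds the chi-square divergence degree by degree, as in the low-degree method [15], and the form of the limit resembles that in small subgraph conditioning [13]. Relations among triples of Fourier intensities are familiar in crystallography [12]. The main difficulty is that we need every degree, up to the order of $|T|$. We handle them by a growth bound for a phase-averaged generating function, followed by a site-by-site argument in the manner of Lindeberg. The latter uses a sup-convolution, a device borrowed from concentration theory [16].

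Sections 2 and 3 give the setting and the assumptions. Section 4 states the results on the joint law, Section 5 the threshold, and Section 6 two statistical consequences. All proofs are in Section 7.

## 2 Setting and Preliminary

Let $T=\prod_{k=1}^D\{1,\dots,d_k\}$ and put
$$n=|T|,\qquad d=\min_k d_k,\qquad \nu=n/d^3 .$$
Limits are taken as $d\to\infty$. We identify $T$ with the group $\prod_k\mathbb Z/d_k\mathbb Z$. We write $\|h\|$ for the maximum norm of a lag, $|z|$ for the Euclidean norm of a vector, and $|a|$ for the sum of a multi-index. Integrals over frequencies are taken with respect to uniform probability measures.

### 2.1 The periodogram and the working model

For $j\in T$ let $\lambda_j=(2\pi j_k/d_k)_{k\le D}$. For $z\in\mathbb C^T$ let
$$\hat z(j)=n^{-1/2}\sum_{t\in T}z_te^{-i\lambda_j\cdot t}.$$
Let $M=\{j:2j=0\}$, so that $|M|\le 2^D$. Let $N$ contain one element of each pair $\{j,-j\}\subset T\setminus M$. For a real field $V$ define
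$$I(j)=|\hat V(j)|^2,\qquad f_T(j)=\mathbb E I(j).$$

Let $P_T$ be the law of $(I(j))_{j\in N}$. Let $Q_T$ be the law of independent exponential variables with means $f_T(j)$, $j\in N$. The two sequences are *mutually contiguous* if $P_T(A_T)\to0$ is equivalent to $Q_T(A_T)\to0$ for every sequence of events $A_T$. We write $d_{TV}$ for the total variation distance.

### 2.2 Spectra and edge constants

Our fields have the form $V=Y+\sigma\zeta$, with $\zeta$ a standard Gaussian white noise. Let $\gamma$ be the autocovariance of $Y$, and let $\kappa_r$ denote its joint cumulants of order $r$. Put
$$f(\lambda)=\sigma^2+\sum_h\gamma(h)e^{-i\lambda\cdot h}.$$
For $r\ge3$ and frequencies $\mu_1,\dots,\mu_r$ with sum zero, put
$$f_r(\mu_1,\dots,\mu_r)=\sum_{h_2,\dots,h_r}\kappa_r(0,h_2,\dots,h_r)\,e^{-i(\mu_2\cdot h_2+\dots+\mu_r\cdot h_r)}.$$

The bispectrum enters through
$$e_0=\frac1{12}\iint\left(\frac{|f_3(\lambda,\mu,-\lambda-\mu)|^2}{f(\lambda)f(\mu)f(\lambda+\mu)}\right)^2d\lambda\,d\mu .$$

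The trispectrum enters through the eigenvalues $\vartheta_i$ in
$$\frac{f_4(\lambda,-\lambda,\mu,-\mu)}{2f(\lambda)f(\mu)}=\sum_i\vartheta_i\varphi_i(\lambda)\varphi_i(\mu).\tag{2.1}$$
For a finitely dependent field this sum is finite, and the $\varphi_i$ are real, even, continuous and orthonormal.

For the boundary, let $g_k(\lambda)=\sum_h\operatorname{sgn}(h_k)\gamma(h)e^{-i\lambda\cdot h}$. For frequencies $\lambda,\lambda'$ that differ only in the $k$th coordinate, define
$$\Delta_k(\lambda,\lambda')=\frac{|g_k(\lambda)-g_k(\lambda')|}{|e^{i\lambda_k}-e^{i\lambda_k'}|},\qquad 
e_k=\frac14\iint\left(\frac{\Delta_k(\lambda,\lambda')^2}{f(\lambda)f(\lambda')}\right)^2d\lambda\,d\lambda_k' .$$
The function $\Delta_k$ is the modulus of a trigonometric polynomial. We have $e_k>0$ if and only if $\gamma(h)\ne0$ for some $h$ with $h_k\neq0$.

## 3 Assumptions

**Assumption P.1.** The field is $V(t)=Y(t)+\sigma\zeta(t)$ with $\sigma>0$ and
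$$Y(t)=G(\varepsilon_{t-s}:\|s\|\le m)+\sum_{\|s\|\le m}\phi_s\,\zeta'(t-s).$$
Here $\varepsilon$ is an i.i.d. field, $\zeta$ and $\zeta'$ are standard Gaussian white noises, and the three are independent. The function $G$ is measurable and centred, with $|G|\le1$. Also $m\ge1$ and $\sum_s|\phi_s|\le1$.

**Assumption P.2.** We have $\sigma\ge\sigma_0$, where $\sigma_0=\sigma_0(D,m)$ is the constant in Theorem 4.1.

**Assumption P.3.** For each $k\le D$ there is a lag $h$ with $h_k\ne0$ and $\gamma(h)\ne0$.

The bounds by $1$ in Assumption P.1 only fix the scale. Centring is harmless, since the mean does not affect $I(j)$ for $j\in N$.

**Remark 3.1.** Assumption P.2 cannot be dropped. Suppose that $Y$ takes $A<\infty$ values and has a positive spectral density. With probability tending to one, $(\sqrt{I(j)})_{j\in N}$ lies within distance $2\sigma\sqrt n$ of one of $A^n$ fixed points. Under $Q_T$ this vector has density at most $C^{|N|}$, with $C$ independent of $\sigma$. So that event has $Q_T$-probability at most $A^n(C'\sigma)^{|N|}$. Hence $d_{TV}(P_T,Q_T)\to1$ for small $\sigma$.

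## 4 The Joint Distribution of the Periodogram

The first theorem is a finite sample bound.

**Theorem 4.1.** There are constants $\sigma_0,d_0,C$, depending only on $D$ and $m$, with the following property. If Assumption P.1 holds, $\sigma\ge\sigma_0$ and $d\ge d_0$, then
$$\int\Big(\frac{dP_T}{dQ_T}\Big)^2dQ_T\le 2\exp\big(C|T|/d^3\big).$$

The second theorem identifies the limit.

**Theorem 4.2.** Let Assumptions P.1 and P.2 hold, and suppose that $|T|/d_k^3\to\nu_k<\infty$ for each $k$. Put
$$\tau^2=e_0+\sum_{k=1}^D\nu_ke_k .$$
Under $Q_T$, the likelihood ratio $dP_T/dQ_T$ converges in distribution to
$$\Lambda=\exp\Big(\tau \xi_0-\frac{\tau^2}2\Big)\prod_i\frac1{\sqrt{1+\vartheta_i}}\exp\Big(\frac{\vartheta_i\xi_i^2}{2(1+\vartheta_i)}\Big),$$
where $\xi_0,\xi_1,\dots$ are independent standard normal variables and all $|\vartheta_i|<1$. Moreover:

(a) $P_T$ and $Q_T$ are mutually contiguous;

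(b) $d_{TV}(P_T,Q_T)\to\frac12\mathbb E|\Lambda-1|$;

(c) $d_{TV}(P_T,Q_T)\to0$ if and only if $f_3\equiv0$, $f_4(\lambda,-\lambda,\mu,-\mu)\equiv0$ and $\nu_ke_k=0$ for every $k$.

The following examples are under the conditions of Theorem 4.2.

**Example 4.1 (Gaussian fields).** If $G=0$, only the edge term remains. The total variation distance tends to $\mathbb P(|\xi_0|\le\tau/2)$, with $\tau^2=\sum_k\nu_ke_k$.

**Example 4.2 (Independent observations).** Suppose that the $V(t)$ are independent, with skewness $s_3$ and excess kurtosis $s_4$. Then $\tau^2=s_3^4/12$, and (2.1) has the single eigenvalue $s_4/2$. So skewness alone keeps the ordinates from being asymptotically distributed as $Q_T$.

**Example 4.3 (Volterra fields).** Let $D=2$, let the innovations be random signs, and take
$$Y(t)=\tfrac12\big(\varepsilon_t+\varepsilon_{t+(1,0)}\varepsilon_{t+(0,1)}\big).$$
This field is uncorrelated, so $e_1=e_2=0$. Its bispectrum does not vanish. Its periodogram is therefore contiguous to an i.i.d. exponential sample, but stays at a positive total variation distance from it.

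## 5 The Threshold for the Shape of the Lattice

**Theorem 5.1.** Let Assumptions P.1 and P.3 hold. If $|T|/d^3\to\infty$, then $d_{TV}(P_T,Q_T)\to1$.

Applying Theorems 4.2 and 5.1 along subsequences gives the following dichotomy.

**Corollary 5.2.** Under Assumptions P.1–P.3, $P_T$ and $Q_T$ are mutually contiguous if and only if $|T|/d^3$ is bounded. In particular:

(a) for $D=1$ they are always mutually contiguous;

(b) for $D=2$ they are mutually contiguous if and only if $\max(d_1,d_2)=O(\min(d_1,d_2)^2)$;

(c) for $D=3$ they are mutually contiguous if and only if the three sides are comparable, and $d_{TV}(P_T,Q_T)$ never tends to zero;

(d) for $D\ge4$ we always have $d_{TV}(P_T,Q_T)\to1$.

## 6 Consequences for Frequency Domain Inference

Contiguity transfers every convergence in probability from independent exponential variables to the periodogram. The next corollary does this for the classical Whittle measure $W_T$, which uses the means $f(\lambda_j)$ in place of $f_T(j)$.

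**Corollary 6.1.** Let Assumptions P.1 and P.2 hold. If $D=1$, or if $D=2$ and $d_1\asymp d_2$, then $P_T$ and $W_T$ are mutually contiguous.

Resampling ordinates independently is known to miss the fourth order part of the variance of a spectral mean [4]. No other use of the same ordinates can repair this.

**Corollary 6.2.** Let $|T|/d^3$ be bounded. No possibly randomized function of $(I(j))_{j\in N}$ consistently estimates
$$\lim\operatorname{Var}\Big(n^{-1/2}\sum_{j\in N}I(j)\Big)$$
for all fields satisfying Assumptions P.1 and P.2.

## 7 Proofs

In Sections 7.1 and 7.2, $C$ and $c$ denote positive constants depending only on $D$ and $m$, and $d$ is assumed to exceed such a constant. For complex vectors, $z\cdot z'=\sum_t z_tz'_t$ and $\langle z,z'\rangle=\operatorname{Re}(\bar z\cdot z')$. Gradients refer to this real inner product. Shifts in $T$ are cyclic.

### 7.1 A complex version of the field

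Let $\Sigma$ be the covariance matrix of $(Y(t))_{t\in T}$. Let $\Sigma^\circ$ be the circulant matrix with entry $\gamma(h)\prod_k(1-|h_k|/d_k)$ at lag $h$. Its eigenvalues are $\mathbb E|\hat Y(j)|^2=f_T(j)-\sigma^2\ge0$. Take an independent centred Gaussian vector $Y^\circ$ with covariance $\Sigma^\circ$, and put
$$Z=Y+iY^\circ,\qquad A=\mathbb E ZZ^{\top}=\Sigma-\Sigma^\circ .$$

The field $Z$ is $2m$-dependent for the cyclic distance. The matrix $A$ is banded with bounded entries. Let $\partial$ be the set of sites within $2m$ of a face of $T$. Then $|\partial|\le Cn/d$, and $|A_{st}|\le C/d$ for $s\notin\partial$.

Write $\hat\kappa_r(j_1,\dots,j_r)$ for the joint cumulant of $\hat Z(j_1),\dots,\hat Z(j_r)$. Put
$$\rho(J)=\prod_{k:J_k\ne0}d_k^{-2},\qquad\text{so that}\qquad\sum_{J\ne0}\rho(J)\le C/d .$$

**Lemma 7.1.** Let $r\ge2$ and $J=j_1+\dots+j_r$. Then
$$|\hat\kappa_r(j_1,\dots,j_r)|^2\le C_r\,n^{2-r}\rho(J).\tag{7.1}$$
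If $J=0$, then $\hat\kappa_2=0$, and $\hat\kappa_r=n^{1-r/2}\big(f_r(\lambda_{j_1},\dots,\lambda_{j_r})+O(1/d)\big)$ for $r\ge3$. If $j\ne j'$ differ only in coordinate $k$, then
$$d_k|\hat\kappa_2(j,-j')|=\Delta_k(\lambda_j,\lambda_{j'})+O(1/d).$$

*Proof.* The vector $iY^\circ$ contributes only when $r=2$ and $J=0$, and it then cancels the contribution of $Y$. In general $Y$ contributes
$$n^{-r/2}\sum_{h_2,\dots,h_r}\kappa_r(0,h_2,\dots,h_r)\,e^{-i\sum_{l\ge2}\lambda_{j_l}\cdot h_l}\sum_{t\in T_h}e^{-i\lambda_J\cdot t},$$
where $T_h$ consists of the $t$ such that $t,t+h_2,\dots,t+h_r$ lie in the rectangle. Only boundedly many $h$ occur.

The inner sum factorizes over coordinates. Its $k$th factor is $d_k-O(1)$ if $J_k=0$. Otherwise it is $O(1)$, because the complete sum vanishes. This proves the first two claims.

For $r=2$ and $J_k\ne0$, put $x=e^{2\pi iJ_k/d_k}$. The $k$th factor at lag $h$ is then $-\operatorname{sgn}(h_k)(x^{h_k}-1)/(x-1)$. Summing over $h$ gives the last claim. ∎

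Let $\ell_a(x)=\sum_{l=0}^a(-1)^{a-l}\binom al x^l/l!$. These Laguerre polynomials form an orthonormal basis for the standard exponential law, and $\ell_1(x)=x-1$. For a multi-index $a=(a_j)_{j\in N}$ put
$$p_j(z)=\hat z(j)\hat z(-j),\qquad b_a=\frac{\mathbb E\,p(Z)^a}{a!},\qquad c_a=b_a\prod_jf_T(j)^{-a_j}.$$

**Lemma 7.2.** The $b_a$ are real. If $\sigma$ exceeds an absolute constant, then in $L^2(Q_T)$
$$\frac{dP_T}{dQ_T}=\sum_ac_a\prod_{j\in N}\ell_{a_j}\big(I(j)/f_T(j)\big).$$

*Proof.* If $g$ is a circular complex Gaussian variable with variance $v$, then expanding both sides shows that
$$\mathbb E(x+ig)^a(\bar x+i\bar g)^a=a!\,v^a\ell_a(|x|^2/v).$$
Apply this with $x=\hat V(j)$, and with $g$ the $j$th Fourier coefficient of $Y^\circ+\sigma\zeta''$, where $\zeta''$ is a further white noise. These $g$ are independent for $j\in N$ and have variances $f_T(j)$. Also
$$V+i(Y^\circ+\sigma\zeta'')=Z+\sigma(\zeta+i\zeta'').$$
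Adding an independent circular Gaussian vector does not change the expectation of a holomorphic polynomial. So $c_a$ is the $P_T$-expectation of the corresponding Laguerre product, and it is real.

It remains to see that the density is square integrable. Given $Y$, the ordinates are independent scaled noncentral chi-square variables. Since $f_T\ge\sigma^2$, their density relative to $Q_T$ has $L^2$ norm at most $C_T\exp(4|Y|^2/\sigma^2)$, with $C_T<\infty$. This bound is integrable for large $\sigma$. ∎

### 7.2 Proof of Theorem 4.1 with lemmas

The central estimate is the following.

**Proposition 7.3.** For every $k\ge1$, we have $\sum_{|a|=k}b_a^2\le e^{C(k+\nu)}$.

We use two published results.

**(F1)** Suppose that real variables bounded by $1$ have a dependency graph with maximal degree less than $\Delta$. Then their joint cumulants satisfy
$$\sup_{t_1}\sum_{t_2,\dots,t_r}|\kappa_r(t_1,\dots,t_r)|\le(2\Delta)^{r-1}r^{r-2}.$$
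This is the spanning tree bound in [8, Chapter 9].

**(F2)** If $\theta$ is uniform on $(\mathbb R/2\pi\mathbb Z)^N$ and $u$ is real and continuously differentiable, then
$$\mathbb Ee^{u-\mathbb Eu}\le\mathbb Ee^{|\nabla u|^2}.$$
This is the inequality of Bobkov and Götze [1], combined with the logarithmic Sobolev inequality on the circle [23].

Let $U_\theta$ multiply $\hat z(\pm j)$ by $e^{\pm i\theta_j}$ for $j\in N$, and set the coefficients in $M$ to zero. Define
$$B(z)=\mathbb Ee^{z\cdot Z},\qquad F(z)=\mathbb E_\theta B(U_\theta z).$$
Since $z\cdot Z=\sum_j\hat z(j)\hat Z(-j)$, averaging over $\theta$ gives $F(z)=\sum_ab_a\,p(z)^a/a!$. Hence, if $F_{2k}$ is the homogeneous part of $F$ of degree $2k$,
$$\sum_{|a|=k}b_a^2=\mathbb EF_{2k}(Z).\tag{7.2}$$

We first bound the growth of $F$, and then deduce a bound on (7.2). Define $\psi:\mathbb C\to[0,\infty)$ and $\Phi$ by
$$\psi(x)=\begin{cases}|x|^6,&|x|\le1,\\ 1+6(|x|-1)+15(|x|-1)^2,&|x|>1,\end{cases}\qquad\Phi(z)=\sum_{j\in T}\psi(\hat z(j)).$$
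The function $\psi$ is convex and $C^2$, and it is comparable to $\min(|x|^6,|x|^2)$. Its Hessian is at most $30\min(1,|x|^4)$. Also $|z|^2\le n+\Phi(z)$.

Finally, put $\Gamma_h(z)=\sum_tz_tz_{t+h}$ and
$$q(z)=\frac1{8n^2}\sum_{t\in T^4}\kappa_4(t)\,\Gamma_{t_1-t_2}(z)\Gamma_{t_3-t_4}(z)=\frac1n\sum_{\|h\|,\|h'\|\le6m}q_{hh'}\Gamma_h(z)\Gamma_{h'}(z),$$
where $|q_{hh'}|\le C$.

**Lemma 7.4.** If $\Phi(z)\le n$, then $|F(z)e^{-q(z)}|\le\exp\big(C(1+\nu+\Phi(z))\big)$.

*Proof. Step 1: a majorant for $B$.* Put
$$K_r(w)=\frac1{r!}\sum_{t\in T^r}\kappa_r(t)w_{t_1}\cdots w_{t_r}.$$
Fix a small $c$ and a smooth $\chi:\mathbb C\to\mathbb C$ with $\chi(x)=x$ for $|x|\le c$ and $\chi(x)=0$ for $|x|\ge2c$. Apply $\chi$ to vectors coordinatewise. We claim that
$$\log|B(w)|\le\Psi(w):=\operatorname{Re}\Big(\tfrac12w\cdot Aw+\sum_{r=3}^5K_r(\chi(w))\Big)+C\sum_t\psi(w_t).\tag{7.3}$$

The Gaussian components of $Z$ contribute exact quadratic terms to $\log B$. So it suffices to treat the bounded component of $Y$, which we call $Y$ in this paragraph and the next.

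Let $S=\{t:|w_t|>c\}$ and $w'=w1_{S^c}$. Condition on the innovations within distance $m$ of $S$. This determines $Y$ on $S$, and (F1) holds for the conditional law. For small $c$, the conditional cumulant series at $w'$ therefore converges, and its exponential is the conditional mean of $e^{w'\cdot Y}$. Conditional and unconditional cumulants agree unless some site is within $2m$ of $S$. By (F1), the two series differ by at most $C|S|$. Thus
$$\log|\mathbb Ee^{w\cdot Y}|\le\operatorname{Re}\sum_{r\ge2}K_r(w')+C\sum_{t\in S}(1+|w_t|).$$
By (F1) and the inequality of arithmetic and geometric means, the terms with $r\ge6$ add up to at most $C\sum_t|w_t'|^6$. Replacing $w'$ by $w$ in $K_2$, and by $\chi(w)$ in $K_3,K_4,K_5$, costs at most $C\sum_{t\in S}(1+|w_t|^2)$. This proves (7.3).

The function $\Psi$ is a sum of local terms with bounded second derivatives. So its Hessian has operator norm at most $C$. Put $\Psi_0(w)=\operatorname{Re}(\frac12w\cdot Aw+K_3(w))$. Comparing local terms gives
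$$|\Psi-\Psi_0-\operatorname{Re}(K_4+K_5)|+|\nabla\Psi-\nabla\Psi_0|^2\le C\sum_t|w_t|^6 .\tag{7.4}$$

*Step 2: averaging over the phases.* For a small constant $c_1$, put
$$v_j=\min\{c_1^2,\ |\hat z(j)|^2+|\hat z(-j)|^2\}\quad(j\notin M),\qquad v_j=0\quad(j\in M),$$
and let $\bar v=n^{-1}\sum_jv_j$. Write $z=z'+z''$, where $z'$ keeps the frequencies $j\notin M$ with $v_j<c_1^2$. Then
$$n\bar v^3\le\sum_jv_j^3\le C\Phi(z),\qquad |z''|^2\le C(1+\Phi(z)).\tag{7.5}$$

Let $w=U_\theta z'$, $g=\nabla\Psi(w)$ and $R^2=\sum_jv_j|\hat g(j)|^2$. On the frequencies of $U_\theta z''$ we have $v_j=c_1^2$. So Taylor's formula gives
$$\Psi(U_\theta z)\le\Psi(w)+\langle g,U_\theta z''\rangle+C|z''|^2\le\Psi(w)+R^2+C|z''|^2 .$$

The Cauchy–Schwarz inequality gives $|\nabla_\theta\Psi(w)|\le R$. The map $\theta\mapsto R$ is Lipschitz, with constant at most $c_1^2$ times the Hessian bound for $\Psi$. Choose $c_1$ so small that $|\nabla_\theta(4R^2)|^2\le2R^2$. Then (F2) gives
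$$\mathbb Ee^{4R^2}\le e^{4\mathbb ER^2}\big(\mathbb Ee^{4R^2}\big)^{1/2},$$
and so $\mathbb Ee^{4R^2}\le e^{8\mathbb ER^2}$. Applying the Cauchy–Schwarz inequality, and then (F2) to $2\Psi(w)$, we obtain
$$|F(z)|\le\exp\big(\mathbb E\Psi(w)+6\mathbb ER^2+C|z''|^2\big).\tag{7.6}$$

*Step 3: the mean of $\Psi$.* Each $w_t$ is a sum of independent symmetric terms. Hence $\mathbb E|w_t|^6\le C\bar v^3$, and the fourth cumulants of $w$ are $O(1/n)$. Also $\mathbb Ew_sw_t=\Gamma_{s-t}(z')/n$.

The terms $K_3(w)$ and $K_5(w)$ have mean zero by symmetry. The term $w\cdot Aw$ has mean zero because $\hat\kappa_2(j,-j)=0$. Finally $\mathbb EK_4(w)=q(z')+O(1)$. By (7.4),
$$\mathbb E\Psi(w)\le\operatorname{Re}q(z')+C(1+n\bar v^3).$$
Since $\Gamma_h(z)=\Gamma_h(z')+\Gamma_h(z'')$ and $|z|^2\le2n$, we have $|q(z)-q(z')|\le C|z''|^2$.

*Step 4: the mean of $R^2$.* The vector $\nabla\Psi_0(w)$ is the complex conjugate of the vector whose $j$th Fourier coefficient is
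$$\sum_l\hat\kappa_2(j,-l)\hat w(l)+\tfrac12\sum_{l,l'}\hat\kappa_3(j,-l,-l')\hat w(l)\hat w(l').$$
The products with $l+l'=0$ do not depend on $\theta$. The $\hat w(l)$ and the other products, indexed by unordered pairs, are centred and orthogonal. By (7.1) and (7.4),
$$\mathbb ER^2\le C\Big(n\bar v^3+\sum_{j,l}|\hat\kappa_2(j,l)|^2v_jv_l+\sum_{j,l,l'}|\hat\kappa_3(j,l,l')|^2v_jv_lv_{l'}+n\bar v^2\sum_{j\ne0}\rho(j)\Big).$$
Lemma 7.1 gives $\sum_l|\hat\kappa_2(j,l)|^2\le C/d$ and $\sum_{l,l'}|\hat\kappa_3(j,l,l')|^2\le C$. Using the inequality of arithmetic and geometric means, and $x^2/d\le x^3+d^{-3}$, we get
$$\mathbb ER^2\le C\sum_j(v_j^3+v_j^2/d)\le C\Big(\nu+\sum_jv_j^3\Big).$$
Inserting Steps 3 and 4 into (7.6), and using (7.5), proves the lemma. ∎

The next lemma turns a growth bound in the Fourier basis into a bound on Taylor coefficients in the spatial basis. Let $W$ be a finite set of lags. For $y=(y_s)_{s\in T}$ with blocks $y_s\in\mathbb C^W$, put
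$$(Ly)_t=\sum_{h\in W}y_{t-h,h}.$$
Let $0<\eta\le1$ and $0\le\eta_s\le2$, with $\sum_s\eta_s\le C_0n\eta$. For a multi-index $\beta$ on $W$, define
$$\varpi_s(\beta)=1,\ \ \eta^2,\ \ \eta_s,\ \ 1\qquad\text{for}\qquad|\beta|=0,\ \ |\beta|=1,\ \ |\beta|=2,\ \ |\beta|\ge3,$$
respectively.

**Lemma 7.5.** Let $k_0=1/(60|W|)$. There is $\epsilon>0$, depending only on $|W|$ and $C_0$, with the following property. Every polynomial $H$ with $|H(y)|\le\exp(k_0\Phi(Ly))$ for all $y$ satisfies
$$\sum_{\beta=(\beta_s)}|\partial^\beta H(0)|\prod_{s\in T}\frac{\epsilon^{|\beta_s|}\varpi_s(\beta_s)}{\sqrt{\beta_s!}}\le\exp(1+n\eta^3).$$

*Proof.* Constants in this proof depend only on $|W|$ and $C_0$. Put $\Theta=1+\Phi\circ L$ and
$$\mathcal D_x(w)=\Theta(x+w)-\Theta(x)-\langle\nabla\Theta(x),w\rangle .$$
The function $\mathcal D_x$ is convex, and $0\le\mathcal D_x(w)\le15|W||w|^2$.

If $w$ is supported on one block, all Fourier coefficients of $Lw$ are at most $(|W|/n)^{1/2}|w|$ in modulus. Combine this with the Hessian bound for $\psi$, the inequality $\min(1,|x|^4)\le\psi(x)^{2/3}$ and Jensen's inequality. For such $w$ we get
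$$\mathcal D_x(w)\le C(\delta^2|w|^2+\delta^6|w|^6),\qquad\delta=(\Theta(x)/n)^{1/3}.\tag{7.7}$$

Number the sites $1,\dots,n$, and put
$$\pi_s=\frac1{2n}+\frac{\eta_s}{2C_0n\eta},\qquad\Pi_s=\sum_{i\le s}\pi_i\le1,\qquad k_s=k_0(1+\Pi_s).$$
Let $E_s$ be the space of vectors supported on the first $s$ blocks, and define
$$M_s(y)=n\eta^3\Pi_s+\max_{u\in E_s}\big\{k_s\Theta(y+u)-|u|^2\big\}.$$
The function in braces is strongly concave, so the maximum is attained.

Let $H^{(s)}(y)$ be the finite vector of the weighted derivatives in the statement, evaluated at $y$, for $\beta$ supported on the first $s$ blocks. We show by induction that
$$\|H^{(s)}(y)\|_1\le e^{M_s(y)}\quad\text{for all }y.\tag{7.8}$$
This holds for $s=0$. For $s=n$ and $y=0$ it proves the lemma, because $k_n\Phi(Lu)\le|u|^2$.

Assume (7.8) for $s-1$, and fix $y$. Let $u^*$ attain $M_{s-1}(y)$, and put $x=y+u^*$. Let $g$ be block $s$ of $k_{s-1}\nabla\Theta(x)$, and let $\delta$ be as in (7.7). Taking $u=u^*+g/2$ in $M_s(y)$, and using the convexity of $\Theta$, gives
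$$M_s(y)\ge M_{s-1}(y)+\tfrac14|g|^2+n\pi_s(k_0\delta^3+\eta^3).\tag{7.9}$$

Now let $w$ be supported on block $s$. The first order condition at $u^*$ yields
$$M_{s-1}(y+w)=M_{s-1}(y)+\langle g,w\rangle+\max_{u\in E_{s-1}}\{k_{s-1}\mathcal D_x(w+u)-|u|^2\}.$$
By convexity, $\mathcal D_x(w+u)\le\frac12\mathcal D_x(2w)+30|W||u|^2$. So the last maximum is at most $\mathcal D_x(2w)$. Consequently the entire function
$$\tilde H(w)=H^{(s-1)}(y+w)\exp\big(-M_{s-1}(y)-\bar g\cdot w\big)$$
satisfies
$$\|\tilde H(w)\|_1\le\exp\big(C\min\{|w|^2,\ \delta^2|w|^2+\delta^6|w|^6\}\big).$$

Cauchy's inequality with radii $\sqrt{\beta_h}$ bounds $\|\partial^\beta\tilde H(0)\|_1$ by $C^{|\beta|}\sqrt{\beta!}$. With radii $1/\delta$ it gives the bound $C\beta!\,\delta^{|\beta|}$. When $|\beta|>3$, take the geometric mean of the two, with weight $3/|\beta|$ on the second. In all cases,
$$\|\partial^\beta\tilde H(0)\|_1\le C^{|\beta|}\sqrt{\beta!}\,\min(\delta,1)^{\min(|\beta|,3)}.$$

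Apply Leibniz's rule to $e^{\bar g\cdot w}\tilde H(w)$, and use $|g|^i/\sqrt{i!}\le C^ie^{|g|^2/8}$. For derivatives in block $s$ this gives
$$\frac{\|\partial^\beta H^{(s-1)}(y)\|_1}{e^{M_{s-1}(y)}\sqrt{\beta!}}\le
\begin{cases}C(|g|+\delta),&|\beta|=1,\\ C(|g|^2+\delta^2),&|\beta|=2,\\ C^{|\beta|}(|g|^2+\delta^3)e^{|g|^2/8},&|\beta|\ge3.\end{cases}$$
In the last case, the terms with exactly one factor $g$ are bounded using $|g|\min(\delta,1)^2\le|g|^2+\delta^3$.

We also have
$$\eta^2(|g|+\delta)\le|g|^2+2\eta^3+\delta^3,\qquad\eta_s\delta^2\le(\eta_s/\eta)(\eta^3+\delta^3).$$
Summing over $\beta$ with the weights $\epsilon^{|\beta|}\varpi_s(\beta)$ therefore gives, for small $\epsilon$,
$$\|H^{(s)}(y)\|_1\le e^{M_{s-1}(y)+|g|^2/8}\Big(1+C\epsilon\big(|g|^2+n\pi_s(\delta^3+\eta^3)\big)\Big).$$
If $C\epsilon\le k_0$, then (7.9) shows that this is at most $e^{M_s(y)}$. ∎

**Lemma 7.6.** Let $1\le k\le cn$, with $c$ small. Let $H$ be a homogeneous polynomial on $\mathbb C^T$ of degree at most $2k$, with $|H|\le1$ on $\{\Phi\le k\}$. If $x_h\in\mathbb C$ and $|x_h|\le\sqrt{k/n}$, then
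$$\Big|\mathbb E\Big[H(Z)\exp\sum_{\|h\|\le6m}x_h\Gamma_h(Z)\Big]\Big|\le e^{C(k+\nu)}.$$

*Proof.* Put $\eta=(k/n)^{1/3}+1/d$ and $\eta_s=\eta+1_{\partial}(s)$. Then $\eta$ is small, and
$$n\eta^3\le4(k+\nu),\qquad\sum_s\eta_s\le Cn\eta,\qquad|A_{st}|\le C\eta_s .$$
Since $\hat\kappa_2(j,-j)=0$ for all $j$, we have $\mathbb E\Gamma_h(Z)=0$. The exponent therefore equals $\sum_sX_s$, where
$$X_s=\sum_hx_h(Z_sZ_{s+h}-\mathbb EZ_sZ_{s+h}).$$
The field $(Z_s,X_s)$ is $m_1$-dependent, with $m_1=14m$.

*Step 1: removing the cross moments.* Let $\mu_{st}=\mathbb EX_sZ_t$ and $\mu_t=\sum_s\mu_{st}$. The vector $\mu=(\mu_t)$ satisfies $|\mu|^2\le Ck$. For $s,t$ within distance $m_1$, take independent standard circular Gaussian variables $\omega_{st}$. Put
$$\tilde Z_t=Z_t+\sum_s\omega_{st},\qquad\tilde X_s=X_s-\sum_t\mu_{st}\bar\omega_{st}.$$
For a polynomial $u$, we have $\mathbb E[u(\omega)e^{a\bar\omega}]=u(a)$. It follows that
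$$\mathbb E\big[H(Z)e^{\sum X_s}\big]=\mathbb E\big[H(\mu+\tilde Z)e^{\sum\tilde X_s}\big]=\sum_{\alpha,\alpha'}\partial^\alpha H(\mu)\frac{\mathbb E\tilde Z^\alpha\tilde X^{\alpha'}}{\alpha!\,\alpha'!}.\tag{7.10}$$

The new field is centred and $m_1$-dependent. It satisfies $\mathbb E\tilde Z_s\tilde Z_t=A_{st}$ and $\mathbb E\tilde X_s\tilde Z_t=0$. The $L^p$ norms of $\tilde Z_s$ and $\tilde X_s$ are at most $C\sqrt p$ and $C\eta^{3/2}p$, respectively.

Split $T$ into boundedly many classes of sites with mutual distances greater than $m_1$. Hölder's inequality across classes and independence within them give
$$\mathbb E|\tilde Z^\alpha\tilde X^{\alpha'}|\le C^{|\alpha|}\sqrt{\alpha!}\,(C\eta^{3/2})^{|\alpha'|}\alpha'! .\tag{7.11}$$
In particular, (7.10) converges absolutely.

*Step 2: grouping the factors.* Represent $(\alpha,\alpha')$ by $\alpha_s$ points of type $Z$ and $\alpha_s'$ points of type $X$ at each site $s$. Join two points when their sites are within distance $m_1$. The moment in (7.10) factorizes over connected components. It vanishes if a component is a single point or a pair of different types. A component consisting of two $Z$-points, one of them at $s$, contributes at most $C\eta_s$.

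Regard each two-point component as a group. In each larger component, choose a maximal family of disjoint connected triples. The remaining points form connected sets of size at most two, and each is adjacent to a chosen triple. Attach each such set to an adjacent triple. This splits the component into groups of at least three points.

Anchor each group at the site of one point of its pair or triple, and merge groups with the same anchor. A two-point component is never merged. All points are within $4m_1$ of their anchors.

Let $W=\{h:\|h\|\le4m_1\}$. The group anchored at $s$ is described by multi-indices $\beta_s,\beta_s'$ on $W$, for the two types of points. These determine $(\alpha,\alpha')$, and $\alpha!\ge\prod_s\beta_s!$.

Use (7.11) for the components other than the pairs of $Z$-points. Then sum over $\beta_s'$ with $\beta_s$ fixed. The possible cases and the resulting factors are:

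* $\beta_s=0$: either $\beta_s'=0$ or $|\beta_s'|\ge2$, giving $1+C\eta^3$.
* $|\beta_s|=1$: necessarily $|\beta_s'|\ge2$, giving $C\eta^3$.
* $|\beta_s|=2$: either the group is a pair of $Z$-points or $|\beta_s'|\ge1$, giving $C\eta_s$.
* $|\beta_s|\ge3$: the factor is at most $C$.

If $\beta$ corresponds to $\alpha$, then $\partial^\beta_yH(\mu+Ly)|_{y=0}=\partial^\alpha H(\mu)$. So, for a constant $C_1$, the modulus of (7.10) is at most $e^{Cn\eta^3}$ times the sum in Lemma 7.5 for the polynomial
$$H^\sharp(y)=H(\mu+C_1\epsilon^{-1}Ly).$$

*Step 3: applying Lemma 7.5.* Convexity gives $\Phi(tz)\le t\Phi(z)$ for $0\le t\le1$. By homogeneity, $|H(z)|\le\max(1,\Phi(z)/k)^{2k}$. Also
$$\Phi(\mu+C_1\epsilon^{-1}Ly)\le C\big(|\mu|^2+\Phi(Ly)\big).$$
Hence
$$|H^\sharp(y)|\le\big(C+C\Phi(Ly)/k\big)^{2k}\le e^{Ck}e^{k_0\Phi(Ly)}.$$
Lemma 7.5 now completes the proof. ∎

*Proof of Proposition 7.3.* First let $k\le cn$. Let $H_l$ be the homogeneous part of degree $l$ of $Fe^{-q}$. The function $\Phi$ is invariant under multiplication of $z$ by a unit complex number. So Lemma 7.4 and Cauchy's formula give $|H_l|\le e^{C(k+\nu)}$ on $\{\Phi\le k\}$. We have
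$$F_{2k}=\sum_{0\le i\le k/2}H_{2k-4i}\,q^i/i! .$$

The polynomial $n^iq^i$ is a combination of monomials $\Gamma^\alpha$ with $|\alpha|=2i$. The absolute values of its coefficients add up to at most $C^i$. Lemma 7.6 and Cauchy's inequality in $x$ give
$$|\mathbb EH_{2k-4i}(Z)\Gamma(Z)^\alpha|\le(2i)!\,(n/k)^ie^{C(k+\nu)}.$$
Since $(2i)!/i!\le k^i$, the claim follows from (7.2).

Now let $k>cn$. Directly from Assumption P.1, $|B(z)|\le\exp(n+C|z|^2)$, and the same bound holds for $F$. For a standard circular Gaussian vector $\omega\in\mathbb C^T$ and a small constant $c_2$,
$$\sum_ab_a^2c_2^{4|a|}=\mathbb E|F(c_2\omega)|^2\le e^{Cn}\le e^{Ck}.$$
This gives the claim in this range too. ∎

*Proof of Theorem 4.1.* We have $c_a^2\le\sigma^{-4|a|}b_a^2$. So for large enough $\sigma_0(D,m)$, Proposition 7.3 gives
$$\sum_{|a|=k}c_a^2\le2^{-k}e^{C\nu}\qquad(k\ge0).\tag{7.12}$$
Now apply Lemma 7.2. ∎

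### 7.3 Proof of Theorem 4.2

From here on, constants may depend on $\sigma$ and on the degree under consideration. By (7.12), it is enough to study each fixed degree. We measure polynomials in variables $(x_j)_{j\in N}$ by the $\ell^2$ norm of their coefficients. Multiplication of polynomials of bounded degree is bounded in this norm, uniformly in $T$.

*Step 1: only three diagrams survive.* As formal power series,
$$\sum_ac_ax^a=\mathbb E\exp\sum_{j\in N}\frac{x_jp_j(Z)}{f_T(j)}.$$
The coefficients of the logarithm are the joint cumulants of the variables $p_j(Z)/f_T(j)$.

By the Leonov–Shiryaev formula [2, Theorem 2.3.2], the joint cumulant of $p_{j_1}(Z),\dots,p_{j_r}(Z)$ is a sum over connected multigraphs with $r$ edges. Edge $l$ carries the frequencies $j_l$ and $-j_l$ at its two ends. Each vertex contributes the cumulant $\hat\kappa$ of its incident frequencies. All degrees are at least two.

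Fix such a graph, with $v$ vertices. Let $J_1,\dots,J_v$ be the sums of the frequencies at the vertices, so that $\sum_iJ_i=0$. Each such vector arises from exactly $n^{r-v+1}$ labellings in $T^r$, as one sees by choosing a spanning tree. By (7.1), the squared norm of the contribution of the graph is at most
$$Cn^{v-r+1}\sum_{J_1+\dots+J_v=0}\ \prod_i\rho(J_i).$$
The sum may be restricted by $J_i\ne0$ at every vertex of degree two.

If $s_k\ge1$ of the $J_i$ have a nonzero $k$th coordinate, then $s_k\ge2$, and that coordinate contributes $O(d_k^{-s_k-1})$. So the terms with exactly $s\ge1$ nonzero $J_i$ add up to $O(d^{-s-1})$. There are three cases.

* If $r\ge v+2$, the graph is negligible.
* If $r=v+1$, only the terms with all $J_i=0$ matter, so there is no vertex of degree two. The graph is then one vertex with two loops, or two vertices joined by three edges, or two loops joined by a bridge. The last is excluded, because its bridge would have frequency $0\notin N$.
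* If $r=v$, the graph is a cycle and $s=v\ge2$. For $v\ge3$ the bound is $O(\nu/d)$. Only the cycle of length two remains.

Terms with repeated indices in the three surviving graphs are negligible, by (7.1). By Lemma 7.1 and (2.1), in each fixed degree,
$$\sum_ac_ax^a=\exp\Big(S_2(x)+S_3(x)+\frac12\sum_i\vartheta_i\Xi_i(x)^2\Big)+o(1).\tag{7.13}$$
Here, after ordering $N$,
$$\Xi_i(x)=\sqrt{\frac2n}\sum_{j\in N}\varphi_i(\lambda_j)x_j,\qquad S_2(x)=\sum_{j<j'}r_{jj'}x_jx_{j'},$$
$$r_{jj'}=\frac{|\hat\kappa_2(j,j')|^2+|\hat\kappa_2(j,-j')|^2}{f_T(j)f_T(j')}.$$
The cubic form $S_3$ runs over the triples $j<j'<j''$ with $j\pm j'\pm j''=0$ for some choice of signs. That choice is unique, and the coefficient is
$$\frac{|\hat\kappa_3(j,\pm j',\pm j'')|^2}{f_T(j)f_T(j')f_T(j'')}.$$

*Step 2: the norms.* The $\Xi_i$ are asymptotically orthonormal. Each triple in $S_3$ corresponds to twelve ordered triples in $T$ with sum zero. A Riemann sum therefore gives $\|S_3\|^2\to e_0$.

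For $S_2$, the cross terms in $\sum r_{jj'}^2$ add up to $O((\sum_{J\ne0}\rho(J))^2)=o(1)$. Thus
$$\|S_2\|^2=\frac14\sum_{j,j'\in T}\frac{|\hat\kappa_2(j,-j')|^4}{f_T(j)^2f_T(j')^2}+o(1).$$
Pairs that differ in two or more coordinates contribute $O(\nu/d^3)$. Lemma 7.1 now gives
$$\|S_2\|^2=\sum_k\frac n{d_k^3}\big(e_k+o(1)\big)+o(1).\tag{7.14}$$
This formula does not require $\nu$ to be bounded.

View the symmetric coefficient array of $S_2$ or $S_3$ as a matrix, by separating one index from the others. Its operator norm tends to zero, by Schur's test. Indeed, for $S_2$ the row sums are $O(1/d)$. For $S_3$ the row sums are $O(1)$ and the column sums are $O(1/n)$. In particular, for each of $S_2,S_3,\Xi_i$, the norm of a slice with one index fixed tends to zero uniformly.

*Step 3: Gaussian limits.* Extend the map
$$[x^a]=\prod_j\ell_{a_j}\big(I(j)/f_T(j)\big)$$
linearly to polynomials. Call $S_2,S_3,\Xi_i$ the basic forms. Associate with them independent centred Gaussian variables with variances $\sum_k\nu_ke_k$, $e_0$ and $1$, respectively.

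We claim that the joint $Q_T$-moments of variables of the form $[\text{product of basic forms}]$ converge to those of the corresponding Wick products of these Gaussian variables. The argument is the usual one for multilinear forms [6, 19].

Expand a product of brackets, and partition the index positions according to equal values. Each class contributes a bounded factor. This factor is $0$ for a singleton, and for a pair within one bracket. It is $1$ for a pair in two different brackets.

If every index occurs in at least two arrays, repeated use of the Cauchy–Schwarz inequality bounds the sum of absolute values by the product of the norms. If some class has at least three positions, sum over its index last. This produces an additional factor equal to the largest slice norm, which tends to zero. So only pairings matter, and the requirement that different pairs have different values may be dropped.

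If an array shares some but not all of its positions with another array, contract these two first. The operator norm bound in Step 2 makes the result negligible. In the remaining pairings, the arrays are matched completely in pairs across brackets. Their sum is Wick's formula, which proves the claim.

It follows that the bracketed basic forms are jointly asymptotically Gaussian. It also follows that each bracketed product differs by $o(1)$ in $L^2$ from the corresponding Hermite polynomial in them.

*Step 4: summing over degrees.* By Lemma 7.2, (7.12) and (7.13), $dP_T/dQ_T$ converges in distribution to the Wick exponential
$$:\!\exp\Big(\tau\xi_0+\frac12\sum_i\vartheta_i\xi_i^2\Big)\!:$$
and the series defining it converges in $L^2$. The series for $:\!e^{\vartheta\xi^2/2}\!:$ has squared norm $\sum_l\binom{2l}l(\vartheta/2)^{2l}$. This forces $|\vartheta_i|<1$. For $|\vartheta|<1$, its sum is the density of $N(0,1+\vartheta)$ relative to $N(0,1)$, evaluated at $\xi$. Hence the limit is $\Lambda$.

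Since $\Lambda>0$ and $\mathbb E\Lambda=1$, Le Cam's first lemma gives (a). Theorem 4.1 gives uniform integrability, and so (b). Finally, $\Lambda=1$ almost surely if and only if $\tau=0$ and all $\vartheta_i=0$. This is (c). ∎

### 7.4 Proof of Theorem 5.1

Let $u_j=I(j)/f_T(j)-1$, and put
$$S=\sum_{j<j'}r_{jj'}u_ju_{j'},\qquad\tau_T^2=\sum_{j<j'}r_{jj'}^2 .$$
By (7.14) and Assumption P.3, $\tau_T\to\infty$. Under $Q_T$, the statistic $S$ has mean $0$ and variance $\tau_T^2$.

Under $P_T$, we have $\mathbb Eu_ju_{j'}=r_{jj'}+O(1/n)$ for $j\ne j'$. The row sums of $(r_{jj'})$ are bounded, so $\mathbb ES=\tau_T^2+O(1)$. It remains to bound the variance under $P_T$.

Replacing one innovation $\varepsilon_s$ changes boundedly many values of $V$, each by at most $2$. Use the Efron–Stein inequality and Taylor's formula for the innovations, and the Gaussian Poincaré inequality for $\zeta,\zeta'$. For any polynomial $H$ of degree at most four, this gives
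$$\operatorname{Var}H(V)\le C\sum_{i=1}^4\mathbb E\|\nabla^iH(V)\|^2,$$
with Hilbert–Schmidt norms on the right. Applying this also to the derivatives of $S$, starting with the highest, yields
$$\operatorname{Var}S\le C\sum_{i=1}^4\|\mathbb E\nabla^iS\|^2 .$$

We compute these norms in the Fourier basis.

* The fourth derivative has squared norm $O(\tau_T^2)$.
* The third derivative is linear in $V$, so its mean is zero.
* The mean second derivative has entries $O(r_{jj'})$ at $(\pm j,\pm j')$ for $j\ne j'$. Its other entries vanish, because $\mathbb Eu_j=0$.
* Each entry of the mean gradient is a combination of third cumulants with bounded total weight. By (7.1) it is $O(n^{-1/2})$.

So $\operatorname{Var}S\le C(1+\tau_T^2)$. By Chebyshev's inequality, the event $\{S>\tau_T^2/2\}$ has $P_T$-probability tending to one and $Q_T$-probability tending to zero. ∎

### 7.5 Proofs of Corollaries 6.1 and 6.2

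*Proof of Corollary 6.1.* In both cases $n/d^2$ is bounded. Hence $\nu\to0$, and Theorem 4.2 applies. Uniformly in $j$, we have $f_T(j)/f(\lambda_j)=1+O(1/d)$. So the second moments of $dQ_T/dW_T$ under $W_T$, and of $dW_T/dQ_T$ under $Q_T$, are at most $\exp(Cn/d^2)$. Thus $Q_T$ and $W_T$ are mutually contiguous. ∎

*Proof of Corollary 6.2.* Take two i.i.d. fields $Y$, with the same $\sigma\ge\sigma_0$. The first is uniform on $\{\pm1/2\}$. The second takes each of the values $\pm1$ with probability $1/8$, and is $0$ otherwise. Both have variance $1/4$, so they have the same $Q_T$. By Theorem 4.2, applied along subsequences, their periodograms are mutually contiguous. This remains true after adjoining independent randomization.

A statistic that converges in probability to a constant under one field therefore has the same limit under the other. But the limiting variance to be estimated is
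$$\tfrac12\big(\sigma^2+\tfrac14\big)^2+\tfrac14\kappa_4(0,0,0,0).$$
The fourth cumulant is $-1/8$ for the first field and $1/16$ for the second. ∎

## References

[1] Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1–28.

[2] Brillinger, D. R. (2001). *Time Series: Data Analysis and Theory*. SIAM.

[3] Choudhuri, N., Ghosal, S. and Roy, A. (2004). Contiguity of the Whittle measure for a Gaussian time series. *Biometrika* 91, 211–218.

[4] Dahlhaus, R. and Janas, D. (1996). A frequency domain bootstrap for ratio statistics in time series analysis. *Ann. Statist.* 24, 1934–1963.

[5] Dahlhaus, R. and Künsch, H. (1987). Edge effects and efficient parameter estimation for stationary random fields. *Biometrika* 74, 877–882.

[6] de Jong, P. (1990). A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.* 34, 275–289.

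[7] Faÿ, G. and Soulier, P. (2001). The periodogram of an i.i.d. sequence. *Stochastic Process. Appl.* 92, 315–343.

[8] Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-ϕ Convergence: Normality Zones and Precise Deviations*. Springer.

[9] Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38, 181–214.

[10] Guillaumin, A. P., Sykulski, A. M., Olhede, S. C. and Simons, F. J. (2022). The debiased spatial Whittle likelihood. *J. R. Stat. Soc. B* 84, 1526–1557.

[11] Guyon, X. (1982). Parameter estimation for a stationary process on a d-dimensional lattice. *Biometrika* 69, 95–105.

[12] Hauptman, H. and Karle, J. (1953). *Solution of the Phase Problem I. The Centrosymmetric Crystal*. American Crystallographic Association.

[13] Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4, 369–405.

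[14] Kokoszka, P. and Mikosch, T. (2000). The periodogram at the Fourier frequencies. *Stochastic Process. Appl.* 86, 49–79.

[15] Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[16] Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1, 188–197.

[17] Meier, A., Kirch, C. and Meyer, R. (2018). Bayesian nonparametric analysis of multivariate time series: a matrix Gamma process approach. arXiv:1811.10292.

[18] Ng, W. L. and Yau, C. Y. (2020). Asymptotic spectral theory for spatial data. arXiv:2005.13274.

[19] Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. *Ann. Probab.* 38, 1947–1985.

[20] Peligrad, M. and Zhang, N. (2017). Central limit theorem for Fourier transform and periodogram of random fields. arXiv:1703.07903.

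[21] Shao, X. and Wu, W. B. (2007). Asymptotic spectral theory for nonlinear time series. *Ann. Statist.* 35, 1773–1801.

[22] Tang, Y., Kirch, C., Lee, J. E. and Meyer, R. (2021). Posterior consistency for the spectral density of non-Gaussian stationary time series. arXiv:2103.01357.

[23] Weissler, F. B. (1980). Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37, 218–234.

[24] Whittle, P. (1954). On stationary processes in the plane. *Biometrika* 41, 434–449.
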